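# Identifying location-scale mixtures with unknown tame copulas from a single tail

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the identifiability of location-scale semiparametric copula mixtures, in any dimension $d\ge2$ and with any number of clusters. The marginal generators are unknown. So are the copulas, which range over a dense nonparametric class that we call tame. This class contains the Frank, Clayton, Student and polynomial copulas, but not the Gaussian or Gumbel ones. Suppose that one generator has all its moments, an eventually positive density, and a tail that is not self-similar (a normal tail, for instance). Suppose also that, along this coordinate, the clusters differ in location or scale and one copula has infinite rank. Then the representation with the fewest clusters is unique. A second theorem covers heavier tails when all the copulas have infinite rank. Some condition on the generators is needed: we give a two-cluster Frank model with symmetric log-concave generators that equals a one-cluster Frank model. On compact parameter sets, identifiability yields a strongly consistent estimator of the number of clusters.

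**Keywords:** copula; mixture model; identifiability; location-scale; nonparametric; clustering.

## 1 Introduction

Clusters in real data often have non-Gaussian marginals, and the dependence between the variables may change from one cluster to the next. Mazo [15] and Mazo and Averyanov [16] proposed a mixture model for such data. Each cluster has its own parametric copula. Along each coordinate, the cluster marginals are shifted (and, in [16], rescaled) copies of one unknown density, the generator. The clusters of a fitted model can be interpreted only if the distribution of the data determines them. Whether it does was left open in [16, Section 7]. Later work [10, 11] proposed new algorithms, and [10] reports that no identifiability result is known for nonparametric mixtures of this kind.

Two lines of work come close. The first keeps the marginals nonparametric and assumes independence within the clusters [2, 5, 6]. The second allows copulas, but takes them parametric and takes the marginals either parametric [14] or common to all the components [12]. In [16] the clusters are dependent, and their marginals are both unknown and different.

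In this paper we ask two questions. Is the model of [16] identifiable? And do its copulas have to be parametric?

The answer to the first is no in general, even for the Frank copulas used in the simulations of [16] and for smooth symmetric generators (Theorem 3). It becomes yes under an explicit condition on one tail of one generator, provided that the clusters differ along that coordinate and one copula has infinite rank (Theorem 1). Under the same conditions the parametric assumption can be dropped. The copulas are then identified within the dense, infinite-dimensional class of tame copulas, and the marginals of the other coordinates may be arbitrary. The tail condition holds for the normal generator and for every Gaussian kernel estimate, and the theorem covers the simulation design of [16].

When all the copulas have infinite rank, a weaker tail condition suffices (Theorem 2). It covers lognormal and non-exponential gamma generators when the scales are distinct. Gaussian and Gumbel copulas are not tame and are not covered.

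The paper is organized as follows. Section 2 reviews earlier results and defines the model. Section 3 gives the identifiability theorems and Section 4 the counter-examples. Section 5 deals with the number of clusters. Open problems and a summary follow. The proofs are in the Appendix.

## 2 Mixture models and their identifiability

### 2.1 A review of known results

For parametric mixtures, a classical method due to Teicher [19] orders the components by the asymptotic size of a transform.

For nonparametric mixtures of product distributions, three coordinates suffice under a linear independence condition [2], whereas two do not [6]. Univariate location mixtures with few components can be identified through symmetry of the generator [3, 7]. Gassiat and Rousseau [5] identify translation mixtures without symmetry, from two conditionally independent observations whose labels are dependent. In econometrics, tail conditions identify mixtures when an instrument or a covariate is available [8, 13].

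For copula mixtures, Marbac, Biernacki and Vandewalle [14] treat Gaussian copulas with parametric marginals. Liu [12] proves that the Clayton, Gumbel, Frank and Gaussian copulas are linearly independent, which identifies their mixtures when all the components share the same marginals. We know of no published result for copula mixtures whose marginals are unknown and differ between clusters.

Our proofs use Teicher's idea of ordering terms at infinity. They also use Abel's method of eliminating unknown functions from a functional equation, familiar in web geometry [1, 18], and standard facts about o-minimal structures [17, 20].

### 2.2 Tame copulas

The copulas must be restricted in some way, since every density is a single cluster with its own copula. Analyticity in the open cube is not enough, since a mixture with analytic copulas and positive analytic generators again has an analytic copula. We therefore also ask for power-like behavior at the boundary.

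Start from the semialgebraic sets, the graphs of the real powers $t\mapsto t^r$ on $(0,\infty)$, and the graphs over compact boxes of functions analytic near the box. Close this collection under finite unions, complements, products and coordinate projections. The resulting sets are called *definable*, and a function is definable if its graph is. This is the structure $\mathbf R_{\rm an}^{\mathbf R}$ of [17].

**Definition 1.** A function on $(0,1)^p$ is *tame* if it is real-analytic and definable. A copula is tame if it has a tame density $c$. It has *infinite rank in coordinate $j$* if the functions of $u_j$ obtained from $c(u_1,\dots,u_d)$ by fixing the other arguments span an infinite-dimensional space.

Every copula density that is analytic near the closed cube is tame. This includes the independence, Frank and polynomial copulas. The polynomial ones are uniformly dense in the set of all copulas, by Bernstein approximation. The Clayton ($\theta>0$) and Student copulas are tame too, as are reflections and finite mixtures of tame copulas. The Frank ($\theta\neq0$), Clayton ($\theta>0$) and Student copulas have infinite rank in every coordinate. See Section A.1.

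### 2.3 The model of interest

Let $d\ge2$ and fix a nonempty set $J\subset\{1,\dots,d\}$. A *representation* of a density $f$ with $K$ clusters is an almost-everywhere identity

$$f=\sum_{z=1}^K\pi_zf_z,\qquad f_z(x)=c_z\big(F_{1,z}(x_1),\dots,F_{d,z}(x_d)\big)\prod_{j=1}^df_{j,z}(x_j).\tag{1}$$

Here the $\pi_z$ are positive, the $c_z$ are tame copula densities, and $F_{j,z}$ is a distribution function with density $f_{j,z}$. The product is read as zero when an argument of $c_z$ equals 0 or 1. For $j\in J$ we require

$$F_{j,z}=G_j\circ A_{j,z},\qquad A_{j,z}(x)=\frac{x-\mu_{j,z}}{\sigma_{j,z}},\tag{2}$$

where $\sigma_{j,z}>0$ and the generator $G_j$ has a density $g_j$, mean zero and variance one. The marginals with $j\notin J$ are unrestricted. The model of [16] with tame copulas satisfies (2) for all $j$, so it is a representation for every choice of $J$.

**Definition 2.** A representation with $K$ clusters is *identifiable* if every representation of the same density with at most $K$ clusters has exactly $K$, and has the same pairs $(\pi_z,f_z)$ up to relabeling.

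The density $f_z$ determines its copula, locations, scales and generators, so these are identified as well. Our hypotheses will concern the true representation only. The competing one may use any generators and any tame copulas.

## 3 Identifiability from one tail

We work with upper tails; lower tails are handled by a change of sign. We put $S_j=1-G_j$. Affine maps are always increasing, and $u\asymp v$ means that $u/v$ is bounded away from zero and infinity near $+\infty$.

**Assumption 1.** *The generator $G_j$ has finite moments of all orders, and $g_j>0$ almost everywhere on some half-line $[x_0,\infty)$.*

Two positive survival functions $T$ and $T'$ are called *separated* if

$$|\log T(x)-r\log T'(x)|\to\infty\quad\text{as }x\to\infty,\quad\text{for every }r>0.$$

This relation is symmetric. It says that neither tail is comparable to a power of the other.

**Assumption 2.** *For every affine map $A$ other than the identity, $S_j\circ A$ and $S_j$ are separated.*

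Assumption 2 excludes the self-similarity $S_j\circ A\asymp S_j^r$, which is found in Pareto, exponential and Weibull tails. It depends on $S_j$ only up to $\asymp$, and requires no smoothness or symmetry.

**Theorem 1.** *Consider a representation in which the vectors $(\mu_{j,z},\sigma_{j,z})_{j\in J}$, $z=1,\dots,K$, are distinct. Suppose that, for each $j\in J$, Assumptions 1 and 2 hold and at least one copula has infinite rank in coordinate $j$. Then the representation is identifiable.*

*Moreover, every representation of the same density, with any number of clusters, has the same generators $G_j$, $j\in J$. Merging those of its clusters that share their locations and scales on $J$ gives exactly the pairs $(\pi_z,f_z)$.*

With $J=\{1\}$, a single coordinate has a location-scale structure and a single cluster needs to be dependent. Larger sets $J$ allow clusters that coincide along some coordinates.

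If all the copulas have infinite rank, separation is needed only between the clusters actually present.

**Theorem 2.** *Let $J=\{1\}$ and let Assumption 1 hold. Suppose that every $c_z$ has infinite rank in the first coordinate and that the survival functions $S_1\circ A_{1,z}$, $z=1,\dots,K$, are pairwise separated. Then the representation is identifiable.*

Call a positive survival function $S$ *regular* if $\log S(Ax)-r\log S(x)$ has a limit in $[-\infty,\infty]$ as $x\to\infty$, for every affine $A$ and every $r>0$. This only rules out oscillations. The next result gives identifiability outside a null set of parameters, the weak sense discussed in [2, 16].

**Corollary 1.** *Let $J=\{1\}$, let Assumption 1 hold, and let every $c_z$ have infinite rank in the first coordinate. Suppose that $S_1$ is regular, and that there are no $c>0$ and $\alpha\in(0,1]$ with $S_1(x)\asymp\exp(-cx^\alpha)$. Then the representation is identifiable for Lebesgue-almost all $(\mu_{1,z},\sigma_{1,z})_{z\le K}$.*

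**Example 1.** Let $S(x)\asymp x^\beta\exp(-cx^\alpha)$ with $c,\alpha>0$ and $\beta\ne0$. Then

$$\log S(ax+b)-r\log S(x)=c(r-a^\alpha)x^\alpha-c\alpha a^{\alpha-1}b\,x^{\alpha-1}(1+o(1))+\beta(1-r)\log x+O(1).$$

If $\alpha>1$, the three terms have different orders, and they all vanish only when $a=r=1$ and $b=0$. Hence Assumption 2 holds. This covers the normal ($\alpha=2$, $\beta=-1$) and skew-normal distributions, and the exponential power distributions with exponent above one. It also covers every Gaussian kernel estimate with nonnegative weights, as computed in [16], because its tail is comparable to that of its rightmost kernel.

**Example 2.** The main simulation design of [16] has three clusters, with Frank parameters $-3.45$, $3.45$ and $0$. The first generator is normal, and the pairs $(\mu_{1,z},\sigma_{1,z})$ are $(-3,2)$, $(0,0.7)$ and $(3,1.4)$. By Theorem 1 with $J=\{1\}$, this model is identifiable, even if the copulas are only known to be tame.

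**Example 3.** For any $\alpha>0$, the expression in Example 1 diverges whenever $a\ne1$. The separation required by Theorem 2 therefore holds as soon as the scales $\sigma_{1,z}$ are distinct. This covers inverse Gaussian generators and gamma generators with shape other than one. The same holds for lognormal generators, for which $\log S(x)=-(\log x)^2/(2s^2)-\log\log x+O(1)$ up to an affine change of $x$.

## 4 When identifiability fails

The rank hypothesis of Theorem 1 cannot simply be removed. Two clusters with independent coordinates that differ only in their first marginal form a single cluster.

Nor can the tail hypothesis be removed, even within a parametric family. The bivariate Frank copula is

$$C_\theta(u,v)=-\frac1\theta\log\left(1-\frac{(1-e^{-\theta u})(1-e^{-\theta v})}{1-e^{-\theta}}\right).$$

**Theorem 3.** *Let $\theta>0$, define $\mu>0$ by $\cosh2\mu=e^\theta$, and put*

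$$L(x)=\frac1\theta\log\frac{1+e^{x+\theta/2}}{1+e^{x-\theta/2}},\qquad H(x)=\frac{L(x-\mu)+L(x+\mu)}2 .$$

*Then, for all real $x$ and $y$,*

$$\tfrac12C_\theta\big(L(x-\mu),L(y-\mu)\big)+\tfrac12C_\theta\big(L(x+\mu),L(y+\mu)\big)=C_{2\theta}\big(H(x),H(y)\big).\tag{3}$$

Here $L$ is the distribution function of the sum of a standard logistic variable and an independent uniform variable on $[-\theta/2,\theta/2]$. Its density is positive, analytic, symmetric and log-concave, with exponential tails. After standardization, both sides of (3) belong to the model of [16], and only location shifts are involved. Thus that model does not in general determine the number of clusters or the copula parameters. For $\theta=3.45$, the two centers are about two within-cluster standard deviations apart along each axis.

When the copulas are unknown, self-similar generators can hide any number of clusters.

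**Proposition 1.** *Let $J=\{1,\dots,d\}$. Suppose that the $G_j$ are strictly increasing and that all the maps $G_j\circ A_{j,z}\circ G_j^{-1}$ are tame with positive derivative. Then $f$ has a representation with one cluster.*

**Example 4 (Counter-example).** For logistic generators, these maps have the form $t^a/(t^a+\lambda(1-t)^a)$. For Student generators, $G_j$ is itself analytic and definable. In both cases, every mixture with $K\ge2$ fails to be identifiable, whatever its locations and scales. So Corollary 1 cannot be extended to all exponential tails or to all Pareto tails.

Among regular log-concave tails that are lighter than exponential, Assumption 2 is the exact condition on the $\asymp$-class of the tail.

**Proposition 2.** *Let $S_0$ be a positive, regular, log-concave survival function with $-\log S_0(x)/x\to\infty$. Suppose that $S_0$ violates Assumption 2. Then there is a two-cluster representation that is not identifiable, that satisfies all the other hypotheses of Theorem 1, and whose first cluster has marginal tails $\asymp S_0$.*

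## 5 Estimating the number of clusters

Let $J=\{1,\dots,d\}$. Fix a compact set $\Theta\subset\mathbf R\times(0,\infty)$ and a set $\mathcal C$ of tame copulas that is compact for the uniform norm. For instance, $\mathcal C$ may be a union of Frank, Clayton and Student families with compact parameter ranges. Let $\mathcal M_k$ be the set of representations with at most $k$ clusters, copulas in $\mathcal C$ and all pairs $(\mu_{j,z},\sigma_{j,z})$ in $\Theta$. The generators and proportions are unrestricted.

Let $F_M$ be the distribution function of $M\in\mathcal M_k$. Let $\mathbb F_n$ be the empirical distribution function of $n$ independent observations from $f$. Put

$$D_n(k)=\inf_{M\in\mathcal M_k}\|\mathbb F_n-F_M\|_\infty,\qquad \hat K\in\arg\min_{k\ge1}\ \{nD_n(k)^2+k\log n\}.$$

Choose $\hat M\in\mathcal M_{\hat K}$ with $\|\mathbb F_n-F_{\hat M}\|_\infty\le D_n(\hat K)+1/n$. This is a penalized minimum distance estimator, as in [4].

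**Theorem 4.** *Suppose that $f$ has an identifiable representation with $K$ clusters that belongs to $\mathcal M_K$. Then, almost surely, $\hat K=K$ for all large $n$. Almost surely too, after relabeling, the proportions of $\hat M$ converge to the true ones and its cluster distribution functions converge uniformly to the true ones.*

The identifiability hypothesis can be checked with Theorem 1 or Theorem 2, applied to any subset of the coordinates. The criterion needs no bandwidth, no upper bound on $K$, and no penalty for the generators.

## 6 Open problems

**Other copulas.** The Gaussian and Gumbel densities are not asymptotic to powers at the boundary, and our results do not apply to them.

**Other tails.** Corollary 1 leaves out the tails $\exp(-cx^\alpha)$ with $\alpha<1$, and we do not know whether it must. For exponential and Pareto tails, one would like to list the exceptions within a given parametric family. Theorem 3 gives one for Frank copulas.

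**Rates and algorithms.** Our proofs use limits at infinity and analytic continuation, and give no rate of convergence. Theorem 4 concerns a global minimizer. It says nothing about the convergence of the algorithms of [16].

## 7 Summary

The location-scale copula mixture model is not identifiable in general, even with Frank copulas and symmetric log-concave generators. Under the tail, moment and rank conditions of Theorem 1 or Theorem 2, it is identifiable for any number of clusters and in any dimension $d\ge2$. The copulas then need only be tame, and one location-scale coordinate can suffice. On compact parameter sets, the number of clusters and the clusters themselves can be estimated consistently.

## A Appendix

We use the following facts about $\mathbf R_{\rm an}^{\mathbf R}$ [17, 20].

- **(D1)** Sums, products, quotients, compositions, inverses, derivatives and sections of definable functions are definable.
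- **(D2)** Every definable set is a finite union of definable connected real-analytic submanifolds. Over some interval $(0,\varepsilon)$, a definable subset of $(0,1)^2$ with empty interior is the union of the graphs of finitely many continuous definable functions $h_1<\dots<h_q$.
- **(D3)** A definable function on $(0,\varepsilon)$ either vanishes near 0 or is equivalent at 0 to $at^r$, with $a\ne0$ and $r\in\mathbf R$.

A function is called *power-like* if it vanishes near 0 or is equivalent at 0 to $at^r$ with $a\neq0$ and $r>0$. By (D3), a definable function that tends to 0 at 0 is power-like. So is $t\mapsto\int_0^tk$ when $k$ is definable and integrable.

### A.1 The examples of Section 2.2

The Frank density is analytic near the closed cube. The Clayton density is built from real powers. The Student distribution function $T_\nu$ is analytic and symmetric, and $1-T_\nu(x)=x^{-\nu}\psi(1/x)$ for large $x$, with $\psi$ analytic near 0. Hence $T_\nu$ is definable. The Student copula density is built from $T_\nu^{-1}$ and real powers, so it is tame.

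For the rank, first take $d=2$. Up to a nonzero factor depending on $t$ only and another depending on $v$ only, $c(t,v)$ equals:

- $(w+\tau)^{-2}$, with $w=e^{-\theta t}$ and $\tau=(e^{-\theta v}-e^{-\theta})/(1-e^{-\theta v})$, for Frank;
- $(w+\tau)^{-2-1/\theta}$, with $w=t^{-\theta}$ and $\tau=v^{-\theta}-1$, for Clayton;
- $(w^2-2\rho w\tau+\tau^2+\nu(1-\rho^2))^{-1-\nu/2}$, with $w=T_\nu^{-1}(t)$ and $\tau=T_\nu^{-1}(v)$, for Student.

For distinct $v>1/2$, these functions of $w$ blow up at distinct complex points. By analytic continuation they are linearly independent.

Now let $d>2$ and suppose that the rank in some coordinate is finite. Interpolation gives $c(t,v)=\sum_ie_i(t)c(t_i,v)$ for finitely many points $t_i$, where $v$ collects the other coordinates. For every continuous copula density, Fatou's lemma gives

$$\int c(t,v)\,\mathrm dv\le1\quad\text{for all }t\in(0,1).\tag{4}$$

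We may therefore integrate out all but one coordinate of $v$. A bivariate margin then has finite rank, a contradiction. □

### A.2 Five lemmas

The first lemma shows that a linear relation between several curves, one of which spans enough dimensions, forces a relation between two of their parameters.

**Lemma 1.** *Let $N\ge2$ and $m=2^{N-1}$. Let $\gamma_1,\dots,\gamma_N:(0,1)\to\mathbf R^m$ have tame coordinates, those of $\gamma_1$ being linearly independent. There exist $\varepsilon>0$ and continuous, definable, power-like functions $0<h_1<\dots<h_q$ on $(0,\varepsilon)$ with the following property. If $t_1,\dots,t_N\in(0,\varepsilon)$ and*

$$\gamma_1(t_1)\in\operatorname{span}\{\gamma_2(t_2),\dots,\gamma_N(t_N)\},$$

*then $t_i=h_s(t_1)$ for some $i\ge2$ and some $s$.*

**Proof.** The set

$$Z=\Big\{(t,a)\in(0,1)^N\times\mathbf R^{N-1}:\ \gamma_1(t_1)+\sum_{i\ge2}a_i\gamma_i(t_i)=0\Big\}$$

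is definable. Decompose it as in (D2), and let $V$ be one of the manifolds. We claim that $\mathrm dt_1\wedge\mathrm dt_i$ vanishes identically on $V$ for some $i\ge2$.

Suppose not, and let $U\subset V$ be a coordinate ball. By analyticity, none of these forms vanishes identically on $U$. For each $i\geq2$ we can thus choose two coordinate derivatives $\partial,\partial'$ such that the derivation $D_i=(\partial t_i)\partial'-(\partial't_i)\partial$ satisfies

$$D_it_i=0,\qquad D_it_1\not\equiv0 .$$

Call a *relation of order $p$* an identity

$$\sum_{i=1}^N\sum_{n=0}^pb_{i,n}\,\gamma_i^{(n)}(t_i)=0,\qquad b_{1,p}\ne0,$$

whose coefficients lie in the field of quotients of analytic functions on $U$. The definition of $Z$ gives a relation of order 0.

Suppose that a relation of order $p$ has $b_{i,n}\ne0$ for some $i\ge2$. Divide it by $b_{i,n}$ and apply $D_i$. The result is a relation of order $p+1$, because the coefficient of $\gamma_1^{(p+1)}(t_1)$ is $(b_{1,p}/b_{i,n})D_it_1\neq0$. Since $D_it_i=0$, the number of nonzero coefficients with index $i$ has strictly decreased. An index that was absent remains absent.

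Hence the index $i$ is removed in at most $p+1$ steps, during which $p+1$ at most doubles. After removing $2,\dots,N$, we are left with a relation of order less than $m$ that involves only $\gamma_1$. So the Wronskian $\det(\gamma_1,\dots,\gamma_1^{(m-1)})$ vanishes on $t_1(U)$, which is a nondegenerate interval. Analytic functions with zero Wronskian are linearly dependent. This contradiction proves the claim.

For the index $i$ given by the claim, the image of $V$ under $(t_1,t_i)$ is definable, and it is null by Sard's theorem. The union of these images over the finitely many $V$ has empty interior. The second part of (D2) gives the functions $h_s$. They take values in $(0,1)$, so by (D3) each is power-like or has a positive limit at 0. Those with a positive limit exceed $\varepsilon$ on $(0,\varepsilon)$ when $\varepsilon$ is small, and can be discarded. □

**Lemma 2.** *Let $T_1,\dots,T_n$ be pairwise separated survival functions and let $\psi_1,\dots,\psi_n$ be power-like. If $\sum_i\psi_i(T_i(x))=0$ for arbitrarily large $x$, then every $\psi_i$ vanishes near 0.*

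**Proof.** Discard the functions that vanish near 0, and suppose that some remain, with $\psi_i(t)\sim a_it^{r_i}$. For $i\ne l$,

$$\log\left|\frac{\psi_i(T_i(x))}{\psi_l(T_l(x))}\right|=r_i\log T_i(x)-r_l\log T_l(x)+O(1),$$

which tends to infinity in absolute value. So at every large $x$, one term exceeds $n$ times each of the others in absolute value. The sum is then not zero. □

**Lemma 3.** *Consider finitely many terms of the form*

$$w\big(H_1(x_1),\dots,H_p(x_p)\big)\prod_{i=1}^pH_i'(x_i),$$

*where $w$ is tame and integrable and the $H_i$ are absolutely continuous distribution functions, all depending on the term. Fix $j$, and suppose that the survival functions $1-H_j$ of any two terms are equal or separated. If the sum of all the terms is zero almost everywhere, then so is the sum of the terms that share any given $H_j$.*

**Proof.** Write $x$ for $x_j$ and $y$ for the other coordinates, if any. The sum of the terms with $1-H_j=T$ has the form $k_T(T(x),y)|T'(x)|$, where $k_T(\cdot,y)$ is tame. By Fubini's theorem, for almost every $y$, all the $k_T(\cdot,y)$ are integrable and the total sum vanishes for almost every $x$. Fix such a $y$ and integrate over $(x,\infty)$:

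$$\sum_T\int_0^{T(x)}k_T(t,y)\,\mathrm dt=0 .$$

By Lemma 2, each $k_T(\cdot,y)$ vanishes near 0. By analyticity it vanishes on $(0,1)$. □

From now on we compare a true representation of $f$ with a second one. The elements of the second carry a star, and its affine maps are denoted by $B$.

**Lemma 4.** *Let the hypotheses of Theorem 1 or of Theorem 2 hold. Let $j\in J$, and let $c_{z_0}$ have infinite rank in coordinate $j$. Put $T_1=1-F_{j,z_0}$. Let $T_2,\dots,T_N$ list the distinct functions $1-F_{j,z}$ other than $T_1$, followed by all the functions $1-F^*_{j,l}$. Then there are functions $h_1<\dots<h_q$ as in Lemma 1 such that, for every large $x$,*

$$T_i(x)=h_s(T_1(x))\quad\text{for some }i\ge2\text{ and some }s.\tag{5}$$

**Proof.** Write $x$ for $x_j$ and $y$ for the other coordinates. Let $\bar c_z(t,v)$ denote $c_z$ with $j$th argument $1-t$ and other arguments $v$. Let $I$ be the set of true clusters with $1-F_{j,z}=T_1$, and put

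$$k_1(t,y)=\sum_{z\in I}\pi_z\,\bar c_z\big(t,(F_{i,z}(y_i))_{i\ne j}\big)\prod_{i\ne j}f_{i,z}(y_i).$$

Define $k_2,\dots,k_N$ in the same way, with a minus sign for the starred clusters. Each $k_i(\cdot,y)$ is tame.

The $j$th marginal of $f$ is unbounded above, so $S_j^*$ is positive everywhere. Hence all the $T_i(x)$ lie in $(0,1)$ for large $x$. There is a set $Y$ of full measure such that, for $y\in Y$,

$$\sum_{i=1}^Nk_i(T_i(x),y)\,|T_i'(x)|=0\quad\text{for almost every large }x.\tag{6}$$

We show that $W=\operatorname{span}\{k_1(\cdot,y):y\in Y\}$ has infinite dimension. Suppose not. By the rank hypothesis, there is $v_0$ with $\bar c_{z_0}(\cdot,v_0)\notin W$. Point evaluations span the dual of any finite-dimensional space of functions. So some finite linear combination $\lambda$ of point evaluations vanishes on $W$ but not at $\bar c_{z_0}(\cdot,v_0)$.

Put $w_z(v)=\lambda(\bar c_z(\cdot,v))$. These functions are tame, they are integrable by (4), and $w_{z_0}\not\equiv0$. For $y\in Y$,

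$$\sum_{z\in I}\pi_z\,w_z\big((F_{i,z}(y_i))_{i\ne j}\big)\prod_{i\ne j}f_{i,z}(y_i)=0 .$$

The term with $z=z_0$ then vanishes almost everywhere. Under Theorem 2 this is immediate, since $I=\{z_0\}$. Under Theorem 1, any two clusters in $I$ differ along some coordinate of $J\setminus\{j\}$, and we apply Lemma 3 to these coordinates in turn. But the $L^1$ norm of this term is $\pi_{z_0}\int|w_{z_0}|>0$. This is a contradiction.

We can therefore choose $y_1,\dots,y_m\in Y$, with $m=2^{N-1}$, such that the functions $k_1(\cdot,y_n)$ are linearly independent. Put $\gamma_i(t)=(k_i(t,y_n))_{n\le m}$. By Assumption 1, $T_1'(x)\neq0$ for almost every large $x$. So (6) and Lemma 1 give (5) for almost every large $x$. The set on which (5) holds is closed in a half-line, so (5) holds for every large $x$. □

**Lemma 5.** *Let $G$ and $G^*$ be distribution functions, $G$ having finite moments of all orders. Let $(p_A)$ be positive weights with sum one, indexed by finitely many affine maps. If $\sum_Ap_A\,G\circ A=\sum_Ap_A\,G^*\circ A$, then $G=G^*$.*

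**Proof.** The mixture has all its moments, and hence so has $G^*$. The difference $\varphi$ of the two characteristic functions is therefore smooth. Writing $A(x)=(x-\mu_A)/\sigma_A$, we have

$$\sum_Ap_Ae^{is\mu_A}\varphi(\sigma_As)=0.\tag{7}$$

If $\varphi$ had a first nonzero Taylor coefficient at 0, of order $n$, then (7) would give $\sum_Ap_A\sigma_A^n=0$. Thus $M(s)=\sup_{|u|\le s}|\varphi(u)|$ is $O(s^n)$ at 0 for every $n$.

Let $\sigma$ be the largest scale, and choose $\rho\in(0,1)$ such that all smaller scales are at most $\rho\sigma$. Put $P(s)=\sum_{\sigma_A=\sigma}p_Ae^{is\mu_A/\sigma}$. By (7),

$$|P(s)\varphi(s)|\le M(\rho|s|).$$

Since $P(0)>0$, there is a constant $C$ such that $M(s)\le CM(\rho s)$ for small $s$. Iterating gives $M(s)\le C^nM(\rho^ns)\to0$. So $M(s)=0$ for some $s>0$.

If $M(s)=0$, then $P\varphi=0$ on $[-s/\rho,s/\rho]$. The zeros of $P$ are isolated, so $M(s/\rho)=0$. Hence $\varphi=0$ everywhere. □

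### A.3 Proof of Theorem 1

Fix $j\in J$ and drop this index. Let $p_A$ be the total proportion of the true clusters with $A_z=A$, and define $p_B^*$ likewise. Both are zero for maps that do not occur. Equality of the $j$th marginals reads

$$\sum_Ap_AS(Ax)=\sum_Bp_B^*S^*(Bx).\tag{8}$$

*Step 1: aligning the tails.* Among the true maps one, say $A_0$, is the smallest near $+\infty$. Let $B_0$ be the corresponding starred map. By (8), $S\circ A_0\asymp S^*\circ B_0$. Put $E=B_0A_0^{-1}$, and replace $G^*$ by $G^*\circ E$ and each $B$ by $E^{-1}B$. This leaves the starred clusters unchanged, although $G^*$ may no longer be standardized. We now have

$$S^*\asymp S.\tag{9}$$

*Step 2: $S^*$ is a definable function of $S$ in the tail.* Apply Lemma 4 to a cluster of infinite rank, with map $A_1$. By Assumption 2, the equality $S(Ax)=h_s(S(A_1x))$ fails for all large $x$ when $A\ne A_1$. By Assumption 2 and (9), the equality $S^*(Bx)=h_s(S(A_1x))$ fails for all large $x$ when $B\ne A_1$.

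Only the case $B=A_1$ remains in (5). Hence the closed sets $\{x:S^*(x)=h_s(S(x))\}$, $s=1,\dots,q$, cover a half-line. They are disjoint there, so one of them contains the half-line. Thus $S^*=h\circ S$ near $+\infty$, where $h$ is definable and tends to 0 at 0.

*Step 3: the marginal parameters.* For large $x$, equation (8) becomes

$$\sum_A\psi_A(S(Ax))=0,\qquad\psi_A(t)=p_At-p_A^*h(t),$$

where $A$ runs over the maps of both representations. The $\psi_A$ are power-like and the functions $S\circ A$ are pairwise separated. By Lemma 2, $p_At=p_A^*h(t)$ near 0 for every $A$. Summing over $A$ gives $h(t)=t$, and so $p_A=p_A^*$ for every $A$. Lemma 5 now gives $G^*=G$.

*Step 4: the clusters.* We have shown that, for every $j\in J$, the $j$th marginal of each starred cluster is one of the functions $G_j\circ A_{j,z}$. In particular, the standardized generators agree. Apply Lemma 3 to $\sum_z\pi_zf_z-\sum_l\pi_l^*f_l^*=0$, for each $j\in J$ in turn. For every tuple $\mathbf A=(A_j)_{j\in J}$, the sum of $\pi_zf_z$ over the true clusters with maps $\mathbf A$ equals the sum of $\pi_l^*f_l^*$ over the starred clusters with maps $\mathbf A$.

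The true tuples are distinct and all the proportions are positive. So the starred clusters fall into $K$ nonempty groups, whose sums are the $\pi_zf_z$. If $K^*\le K$, each group has exactly one element. □

### A.4 Proofs of Theorem 2 and Corollary 1

**Proof of Theorem 2.** The case $K=1$ is trivial, so let $K\ge2$ and $K^*\le K$. Drop the index $j=1$, and put $T_z=S\circ A_z$ and $T_l^*=S^*\circ B_l$.

Apply Lemma 4 to each true cluster $z$, and call $\mathcal H_z$ the resulting finite list of functions. By separation, $T_{z'}(x)=h(T_z(x))$ fails for large $x$ when $z'\ne z$ and $h\in\mathcal H_z$. So for large $x$ and every $z$, there are $l$ and $h\in\mathcal H_z$ with

$$T_l^*(x)=h(T_z(x)).\tag{10}$$

For large $x$, a given $l$ satisfies (10) with at most one pair $(z,h)$. Indeed, two different values of $z$ are excluded by Lemma 2, and the functions of one list take distinct values. It follows that $K^*=K$ and that, at each large $x$, (10) matches the starred clusters bijectively with the true ones.

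For fixed $l$, the sets on which (10) holds for the various pairs $(z,h)$ therefore partition a half-line into finitely many closed sets. So one pair works on the whole half-line. After relabeling, $T_z^*=h_z\circ T_z$ near $+\infty$ for every $z$.

Equality of the first marginals and Lemma 2 now give $\pi_zt=\pi_z^*h_z(t)$ near 0. With $\lambda_z=\pi_z/\pi_z^*$ and $E_z=A_zB_z^{-1}$, this means that

$$S^*=\lambda_z\,S\circ E_z\quad\text{near }+\infty,\qquad z=1,\dots,K.\tag{11}$$

Suppose that two of the $E_z$ differ. Then $S\circ E=\lambda S$ near $+\infty$, for some $\lambda>0$ and some $E$ other than the identity. Inverting $E$ if necessary, we may assume that $Ex>x$ for large $x$. For large $x_1$ we have $E^nx_1\to\infty$ and $S(E^nx_1)=\lambda^nS(x_1)$, so $\lambda<1$. By monotonicity, there is $\kappa>0$ such that $\log S(x)=-\kappa x+O(1)$ if $E$ is a translation, and $\log S(x)=-\kappa\log x+O(1)$ otherwise. In either case $T_1$ and $T_2$ are not separated, a contradiction.

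So the $E_z$ are equal, and by (11) so are the $\lambda_z$. The proportions sum to one, so $\pi_z^*=\pi_z$. Since $G^*\circ B_z=(G^*\circ E_1^{-1})\circ A_z$, Lemma 5 gives $G^*\circ E_1^{-1}=G$. Thus $T_z^*=T_z$ on all of $\mathbf R$, and Lemma 3 gives $f_z^*=f_z$. □

**Proof of Corollary 1.** Put $\Lambda=-\log S_1$. Let $\Gamma$ be the set of affine maps $A$ for which $\Lambda\circ A-r\Lambda$ is bounded near $+\infty$ for some $r>0$. This $r=r(A)$ is the limit of $\Lambda(Ax)/\Lambda(x)$. The set $\Gamma$ is a subgroup and a countable union of closed sets, and $r$ is multiplicative on it.

By regularity, the clusters $z$ and $z'$ are separated unless $A_{1,z}A_{1,z'}^{-1}\in\Gamma$. If $\Gamma$ is a null set, Fubini's theorem and Theorem 2 give the result.

Otherwise $\Gamma$ is open, by the Steinhaus–Weil theorem, and so it is the whole connected affine group. Translations are commutators, so they have $r=1$. On the dilations $x\mapsto ax$, the function $r$ is multiplicative and nondecreasing in $a$. Hence $r=a^\alpha$ for some $\alpha\ge0$.

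If $\alpha=0$, then $\Lambda(x)=O(\log x)$, which contradicts Assumption 1. If $\alpha>0$, a telescoping sum shows that $\ell(x)=\lim_n2^{-n\alpha}\Lambda(2^nx)$ exists for $x>0$, and that $\Lambda-\ell$ is bounded near $+\infty$. Moreover $\ell(ax)=a^\alpha\ell(x)$ for all $a>0$, so $\ell(x)=cx^\alpha$ with $c>0$. Finally $\ell(x+1)-\ell(x)$ is bounded, so $\alpha\le1$. This is the case excluded by hypothesis. □

### A.5 Proofs for Section 4

**Proof of Theorem 3.** Put $\kappa=e^{\theta/2}$, $\xi=e^x$ and $\eta=e^y$. Since $1-e^{-\theta L(x)}=(1-\kappa^{-2})\kappa\xi/(1+\kappa\xi)$,

$$C_\theta(L(x),L(y))=\frac1\theta\log\frac{(1+\kappa\xi)(1+\kappa\eta)}{1+\kappa(\xi+\eta)+\xi\eta}.$$

Let $M=2\cosh\mu$, so that $M^2=2(\kappa^2+1)$. The left side of (3) equals $(2\theta)^{-1}\log\{P(\xi)P(\eta)/Q\}$, where

$$P(\xi)=1+\kappa M\xi+\kappa^2\xi^2,$$

$$Q=1+\kappa M(\xi+\eta)(1+\xi\eta)+\kappa^2(\xi+\eta)^2+2\kappa^2\xi\eta+\xi^2\eta^2 .$$

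Expanding, we find

$$P(\xi)P(\eta)-Q=\tfrac12(\kappa^2-1)\,\xi\eta\,(2\kappa+M\xi)(2\kappa+M\eta).$$

With $U(x)=\kappa^2\xi(2\kappa+M\xi)/(MP(\xi))$, the left side of (3) is therefore

$$-\frac1{2\theta}\log\big\{1-(1-e^{-2\theta})U(x)U(y)\big\}.$$

Let $y\to\infty$. Then $U(y)\to1$ and the left side of (3) tends to $H(x)$. Hence $U=(1-e^{-2\theta H})/(1-e^{-2\theta})$, and substituting this gives (3). □

**Proof of Proposition 1.** Put $h_{j,z}=G_j\circ A_{j,z}\circ G_j^{-1}$ and $h_j=\sum_z\pi_zh_{j,z}$. These are tame diffeomorphisms of $(0,1)$, and so is $q_{j,z}=h_{j,z}\circ h_j^{-1}$. The $j$th marginal distribution function of $f$ is $h_j\circ G_j$. The copula of $f$ thus has the density

$$\sum_z\pi_z\,c_z\big(q_{1,z}(u_1),\dots,q_{d,z}(u_d)\big)\prod_jq_{j,z}'(u_j),$$

which is tame by (D1). The standardized marginals of $f$ serve as generators. □

**Proof of Proposition 2.** The function $\Lambda=-\log S_0$ is convex and its slope tends to infinity. By regularity, $\Lambda\circ A-r\Lambda$ is bounded near $+\infty$ for some $r>0$ and some $A$ other than the identity. The growth of the slope rules out $r=1$. Inverting $A$ if necessary, we may assume that $r>1$, so that $Ax>x$ for large $x$.

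Let $x_0$ be the fixed point of $A$, or $-\infty$ if $A$ is a translation. As in Böttcher's classical construction, put

$$\ell(x)=\lim_nr^{-n}\Lambda(A^nx),\qquad x>x_0.$$

The limit exists by telescoping. The function $\ell$ is convex and nondecreasing, $\ell\circ A=r\ell$, and $\ell-\Lambda$ is bounded near $+\infty$. The functional equation gives $\ell>0$ and $\ell(x_0+)=0$. By convexity, $\ell'>0$ almost everywhere.

If $x_0=-\infty$, put $G=1-e^{-\ell}$. Otherwise, extend $\ell$ by odd symmetry about $x_0$ and put $G=1/(1+e^{-\ell})$. In both cases $G$ has all its moments and an almost everywhere positive density, and $1-G\asymp S_0$. The map $G\circ A\circ G^{-1}$ is $1-(1-t)^r$ in the first case and $t^r/(t^r+(1-t)^r)$ in the second.

Take two clusters with Frank copulas of positive parameter. Give the first the marginal $G$ and the second the marginal $G\circ A$ along every coordinate. The proof of Proposition 1 does not use the standardization of $G$, and shows that the mixture is a single cluster. □

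### A.6 Proof of Theorem 4

Let $F$ be the true distribution function. Consider a sequence $M_n\in\mathcal M_K$ with $\|F_{M_n}-F\|_\infty\to0$. Its generators are tight, having mean zero and variance one. Along a subsequence, the number of clusters is constant, the proportions, locations, scales and copulas converge, and the generators converge weakly.

Copulas are uniformly Lipschitz, so the cluster distributions converge weakly, and their limits with the limiting proportions mix to $F$. Discard the clusters whose limiting proportion is zero. Each remaining cluster is bounded, as a measure, by a multiple of the true distribution, and so has a density. The limiting generators thus have densities. They have finite variances by Fatou's lemma, and can be standardized.

We have obtained a representation of $f$ with at most $K$ clusters. By identifiability it has exactly $K$ clusters, and they are the true ones. Weak convergence to a continuous distribution function is uniform. Since the argument applies to every subsequence, two conclusions follow.

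1. If $K\geq2$, then $\delta=\inf_{M\in\mathcal M_{K-1}}\|F_M-F\|_\infty$ is positive.
2. If $M_n\in\mathcal M_K$ and $F_{M_n}\to F$ uniformly, then the proportions and cluster distribution functions of $M_n$ converge as stated in the theorem.

Kiefer's law of the iterated logarithm [9] gives $n\|\mathbb F_n-F\|_\infty^2=O(\log\log n)$ almost surely. So the criterion equals $K\log n+O(\log\log n)$ at $k=K$. It is at least $(K+1)\log n$ for $k>K$, and at least $n(\delta-o(1))^2$ for $k<K$. Hence $\hat K=K$ for all large $n$. Then $F_{\hat M}\to F$ uniformly, and the second conclusion applies. □
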